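# The price of an unknown metric in weakly smooth nonconvex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal second-order methods are usually analyzed under the assumption that their matrices are comparable to a matrix $M$ that describes the smoothness of the objective. We determine what it costs to drop this assumption for weakly smooth functions. The objective is $f+h$ on $\mathbb R^d$, where $h$ is convex and known, and $\nabla f$ is Hölder continuous with a fixed exponent $\nu\in(0,1)$ with respect to an unknown matrix $I\preceq M\preceq KI$. The goal is to find, with probability $2/3$, a point having a subgradient of $M^{-1}$-norm at most $\epsilon$. If $M$ is known, $O(T+1)$ queries suffice, where $T=\Delta/\epsilon^{1+1/\nu}$ and $\Delta$ is the initial gap. We give a randomized method that does not know $M$ and uses, up to logarithmic factors, $d^{(1-\nu)/(2\nu)}T+\mathrm{poly}(d,\log K)$ evaluations of $f$ and $\nabla f$. The exponent of $d$ is optimal: for every $\gamma>0$, large $d$, $K$ at least a suitable power of $d$, and $d\le T\le\exp(d^c)$ with $c=c(\nu,\gamma)>0$, every randomized algorithm needs $d^{(1-\nu)/(2\nu)-\gamma}T$ queries, even if it receives derivatives of all orders. For $h=0$ we prove this lower bound with the smaller exponent $(1-\nu)/(1+\nu)$.

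**Keywords:** variable metric, preconditioning, weakly smooth function, nonconvex composite optimization, oracle complexity, lower bound

**Mathematics Subject Classification:** 65K05, 90C26, 90C53, 90C60

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x),\tag{1.1}$$
where $h$ is a known proper closed convex function and $f$ is continuously differentiable and possibly nonconvex. We suppose that $f$ is weakly smooth with respect to a positive definite matrix $M$: for some $\nu\in(0,1)$,
$$\|\nabla f(x)-\nabla f(y)\|_{M^{-1}}\le\|x-y\|_M^\nu\qquad\forall x,y\in\mathbb R^d.\tag{1.2}$$
Any Hölder constant can be absorbed into $M$. A proximal second-order method chooses a matrix $B$ and moves from $x$ to the minimizer of
$$\langle\nabla f(x),y\rangle+\tfrac12\|y-x\|_B^2+h(y).$$
If $B$ is a suitable multiple of $M$, the number of steps does not depend on the conditioning of $M$.

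Wang and Zhang [12] analyzed stochastic and inexact versions of this iteration for finite sums whose components satisfy (1.2). They assume that the condition number of $M^{-1/2}BM^{-1/2}$ is bounded throughout the run, and their estimate contains the square of this bound. They leave the construction of $B$ unspecified. In applications $M$ is unknown, so one would like to know whether a method can generate matrices that serve as well as $M$ does.

Universal methods, such as those of Nesterov [10] and Ghadimi *et al.* [6], adapt to an unknown Hölder constant in a given norm. If we only know that $I\preceq M\preceq KI$, working in the Euclidean norm multiplies the complexity bound by $K^{(1+\nu)/(2\nu)}$. Guarantees relative to the best matrix are available for convex problems with Lipschitz gradients. Kunstner *et al.* [9] compete with the best diagonal preconditioner within a factor $\sqrt{2d}$ on strongly convex functions, and point out that it is unclear how to obtain their cutting planes without convexity. Gao *et al.* [5] use online learning to match the best scaling matrix asymptotically. For nonconvex problems, Jiang *et al.* [8] prove an advantage for a quasi-Newton method, assuming a Lipschitz Hessian and measuring stationarity in the Euclidean norm.

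It is natural to expect that $M$, which has only $d(d+1)/2$ entries, can be learned at a one-time cost polynomial in $d$ and $\log K$. We show that this is false under (1.2).

### Contributions

Fix $\nu\in(0,1)$. Let $\Delta$ bound the initial gap, let $\epsilon$ be the required $M^{-1}$-norm of a subgradient of $F$, and put $T=\Delta/\epsilon^{1+1/\nu}$ and $S=\lceil d\log K\rceil$.

First, we propose a randomized method with rank-one updates of $B$ that succeeds with probability $2/3$ after
$$O\Big((d\log S)^{\frac{1-\nu}{2\nu}}\,T\Big)+S^{O(1)}$$
queries (Theorem 3.1). Its main ingredient turns an observed failure of smoothness in the metric $B$ into a linear inequality that $M^{-1}$ must satisfy. No convexity of $f$ is needed.

Second, we prove that the exponent $(1-\nu)/(2\nu)$ is optimal among all randomized algorithms, including those that use Hessians or higher derivatives (Theorem 4.1). This holds for large $d$, with $K$ polynomial in $d$, and for all $T$ between $d$ and $\exp(d^c)$. Hence no polynomial initial cost removes the factor.

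Third, we show that the price remains polynomial in $d$ when $h=0$, with exponent at least $(1-\nu)/(1+\nu)$. In this special case our upper and lower exponents do not coincide.

Several tools are borrowed. The potential in Section 2 is that of Byrd and Nocedal [2]. Section 3 uses the classical dyadic argument for second differences (see Zygmund [13]), the doubling of variables of Ishii and Lions [7], and the stationarity condition of variational Gaussian approximation [11]. Section 4 uses random zero-chains and the radial map of Carmon *et al.* [3]. Their chains are shorter than the dimension, whereas ours must be much longer. Nested constructions giving lower bounds in fixed dimension appear in [4]; we construct our own chain, whose scales can be treated separately. Modifying a function on a cone that queries do not reach is related to the wall function of Bubeck *et al.* [1].

### Notations and Organizations

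We write $\|x\|_B^2=x^{\mathsf T}Bx$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the associated operator norms. Logarithms are natural. Unless stated otherwise, positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\nu$.

Section 2 presents the model and the algorithm. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 gives a summary.

## 2 Framework of the algorithm

An instance is a triple $(f,h,M)$ satisfying the following assumptions.

**A1** Inequality (1.2) holds and $I\preceq M\preceq KI$, where $K\ge3$.

**A2** $F(0)-\inf F\le\Delta$.

Write $E(x,s)=f(x+s)-f(x)-\langle\nabla f(x),s\rangle$. Then **A1** implies $|E(x,s)|\le\|s\|_M^{1+\nu}$.

An algorithm knows $h,\nu,K,\Delta$ and $\epsilon$. It may query $(f(x),\nabla f(x))$ at any point of $\mathbb R^d$, and only these queries are counted.

**Definition 2.1.** *A point $x$ is an $\epsilon$-solution if some $g\in\partial F(x):=\nabla f(x)+\partial h(x)$ has $\|g\|_{M^{-1}}\le\epsilon$. Let $\mathcal N(d,K,T)$ be the least worst-case number of queries with which a randomized algorithm returns an $\epsilon$-solution with probability at least $2/3$ on every instance. Let $\mathcal N_0(d,K,T)$ be the same quantity for instances with $h=0$.*

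The scaling $F\mapsto a^{1+\nu}F(\cdot/a)$ preserves (1.2). It shows that these quantities depend on $\Delta$ and $\epsilon$ only through $T=\Delta/\epsilon^{1+1/\nu}$.

**Definition 2.2.** *Let $Q\ge1$, $S=\lceil d\log K\rceil$ and $B\succ0$. A pair $(x,z)$ is a violation if*
$$E(x,z-x)>Q\|z-x\|_B^{1+\nu}\quad\text{or}\quad\|\nabla f(z)-\nabla f(x)\|_{B^{-1}}>Q\|z-x\|_B^\nu.$$
*A vector $w$ is a valid cut if $\|w\|_{B^{-1}}=3$ and $\|w\|_{M^{-1}}\le1$. The matrix $B$ is balanced if $e^{-3S}M\preceq B\preceq6SM$.*

The parameter $Q$ and the procedure CUT used below are specified in Section 3.

> **Algorithm 2.1**
>
> Set $x=0$, $B=I$, $r=(\epsilon/(18Q))^{1/\nu}$ and $\Lambda=2Qr^{\nu-1}$. Repeat until $S$ points have been recorded:
>
> 1. Compute $z=\arg\min_y\ \langle\nabla f(x),y\rangle+\frac\Lambda2\|y-x\|_B^2+h(y)$ and query $z$.
> 2. If $(x,z)$ is a violation, obtain $w$ from CUT and set $B\leftarrow B+ww^{\mathsf T}$.
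> 3. Otherwise, if $\|z-x\|_B\ge r$, set $x\leftarrow z$.
> 4. Otherwise, record $z$, put $g=\nabla f(z)-\nabla f(x)-\Lambda B(z-x)$ and set $B\leftarrow B-18gg^{\mathsf T}/\epsilon^2$.
>
> **Output:** a uniformly chosen recorded point. If CUT gives no output, or is needed more than $2S+1$ times, stop and return $x$.

**Lemma 2.1.** *Under **A1** and **A2**, the following hold.*

*(a) Step 3 is executed at most $18^{1+1/\nu}Q^{1/\nu}T$ times.*

*(b) In Step 4, $g\in\partial F(z)$ and $\|g\|_{B^{-1}}\le\epsilon/6$. In particular, $B$ remains positive definite.*

*(c) As long as all cuts have been valid, $B$ is balanced and*
$$\#\{\text{cuts}\}+\frac{18}{\epsilon^2}\sum_{\text{recorded}}\|g\|_{M^{-1}}^2\le2S.\tag{2.1}$$

*Proof.* Let $s=z-x$. Optimality of $z$ gives $-\nabla f(x)-\Lambda Bs\in\partial h(z)$. Thus in Step 3,
$$F(z)\le F(x)-\Lambda\|s\|_B^2+Q\|s\|_B^{1+\nu}\le F(x)-Qr^{1+\nu},$$
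which proves (a). In Step 4 we get $g\in\partial F(z)$ and $\|g\|_{B^{-1}}\le Qr^\nu+\Lambda r=\epsilon/6$. Hence $18\|g\|_{B^{-1}}^2/\epsilon^2\le1/2$, which proves (b).

For (c), consider
$$\psi(B)=\operatorname{tr}(M^{-1}B)-\log\det(M^{-1}B)-d\ge0.$$
Initially $\psi\le S$. A valid cut changes $\psi$ by at most $1-\log10<-1$. Step 4 changes it by at most $\log2-18\|g\|_{M^{-1}}^2/\epsilon^2$ and occurs at most $S$ times. So $\psi(B)$ plus the left side of (2.1) is at most $2S$. Every eigenvalue $\lambda$ of $M^{-1}B$ then satisfies $\lambda-1-\log\lambda\le2S$, whence $e^{-3S}\le\lambda\le6S$. □

If $M$ is known, we may start with $B=M$ and $Q=1$ and return the first recorded point. No violation occurs, so $O(T+1)$ queries suffice.

## 3 Upper bound for solving (1.1) with unknown $M$

It remains to turn a violation into a valid cut. Put
$$\alpha=\frac{1+\nu}2,\qquad\theta=\frac{1-\nu}{1+\nu}.$$
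Inequality (1.2) and Definition 2.2 are invariant under linear changes of variables, so in describing CUT we take $B=I$.

### 3.1 Mixed differences

For $s,t\ne0$ define
$$D(x,s,t)=f(x+s+t)-f(x+s)-f(x+t)+f(x),\qquad\Omega(x,s,t)=\frac{|D(x,s,t)|}{(\|s\|\|t\|)^\alpha}.$$

**Lemma 3.1.** *Suppose that $B=I$ is balanced. Then $\Omega\le e^{3S}$ everywhere. If $a:=\nu Q/5\ge1$, then from any violation one can find a triple with $\Omega>a$ using $O(S)$ queries.*

*Proof.* The Euclidean Hölder constant of $\nabla f$ is at most $e^{3S}$. By symmetry assume $\|s\|\le\|t\|$. Then
$$|D|\le e^{3S}\|s\|\|t\|^\nu\le e^{3S}(\|s\|\|t\|)^\alpha.$$

Choose $J=O(S)$ with $2^{J\nu}\ge e^{3S}$. Since $E(y,2s)-2E(y,s)=D(y,s,s)$,
$$E(y,s)=\sum_{j=1}^J2^{j-1}D(y,2^{-j}s,2^{-j}s)+2^JE(y,2^{-J}s).$$
If all triples in this sum have $\Omega\le a$, then
$$|E(y,s)|\le(a/\nu+1)\|s\|^{1+\nu}\le(2a/\nu)\|s\|^{1+\nu}.\tag{3.1}$$
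Let $(x,z)$ be a violation and $t=z-x$. For a violation of the first kind, (3.1) fails at $(x,t)$. For one of the second kind, choose $s$ in the direction of $\nabla f(z)-\nabla f(x)$ with $\|s\|=\|t\|$. Then
$$(5a/\nu)\|t\|^{1+\nu}<\langle\nabla f(z)-\nabla f(x),s\rangle=D(x,s,t)-E(z,s)+E(x,s).$$
So either $\Omega(x,s,t)>a$, or (3.1) fails at $(z,s)$ or at $(x,s)$. In each case one of $O(S)$ explicit triples has $\Omega>a$. □

### 3.2 Extracting a cut

Given a function $u$, call a pair $(x,y)$ *steep* if $|u(x)-u(y)|>2\|x-y\|^\alpha$.

The next lemma widens a Gaussian distribution as far as possible while preserving an oscillation of $u$. The distribution must stay narrow in some direction, and it can only do so where the unknown metric is large.

**Lemma 3.2.** *There are constants $C_0\ge1$ and $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $0<p<1/2$ and $\beta=8d\log(2^{24}d/\delta)$. Suppose that $u\in\mathcal C^1(\mathbb R^d)$, that $u(e/2)-u(-e/2)=1$ for a given unit vector $e$, and that for an unknown $P\succ0$,*
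$$|u(x+z)-u(x)-\langle\nabla u(x),z\rangle|\le\|z\|_P^{1+\nu}\qquad\forall x,z.\tag{3.2}$$
*Using $\beta^{O(1)}\log(1/p)$ values of $u$, one can find, with probability at least $1-p$, either a steep pair or a unit vector $\hat e$ such that*
$$\hat e\hat e^{\mathsf T}\preceq C_0(\beta^\theta P+\delta I).$$

*Proof.* By taking $\delta_0$ small, we may assume that $\beta$ exceeds any fixed constant. Put $b=\beta^{-2}$ and $\tau=b^3$.

To *test* a random pair means to sample it $O(\tau^{-1}\log(1/p))$ times and to stop if a steep pair appears. We use seven tests. Outside an event of probability $p/2$, every pair that passes its test is steep with probability at most $\tau$.

For $t>0$ let
$$V_t(x)=u(x+te/2)-u(x-te/2),$$
and let $\hat V_t$ be its truncation to $[-2t^\alpha,2t^\alpha]$. Truncation changes the value exactly when the defining pair is steep. With $\xi\sim N(0,I)$, define
$$\Psi(\Sigma,t)=\mathbb E\hat V_t(\Sigma^{1/2}\xi)-\omega(t)+R(\Sigma),$$
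$$\omega(t)=\tfrac12t^{(1+\alpha)/2},\qquad R(\Sigma)=\frac{\log\det\Sigma-\delta\operatorname{tr}\Sigma}\beta.$$

*Step 1: initialization.* Start at $(\sigma^2I,1)$, where $\sigma^2=2^{-24}/d$. Test the pairs $(e/2,\,e/2+\sigma\xi)$ and $(-e/2,\,-e/2+\sigma\xi)$. If both pass, then
$$\mathbb E\hat V_1(\sigma\xi)\ge1-4(\sigma\sqrt d)^\alpha-6\tau\ge7/8.$$
Moreover,
$$\max R-R(\sigma^2I)\le\frac d\beta\log\frac1{\delta\sigma^2}=\frac18.$$
Therefore $\Psi(\Sigma,t)\ge\Psi(\sigma^2I,1)$ implies $2t^\alpha-\omega(t)\ge1/4$. Since $\alpha<1$, this confines $t$ to a compact subinterval of $(0,\infty)$ depending only on $\nu$. On this interval $|\hat V_t|\le C$, and $\Psi$ can increase by at most $C$ in total.

*Step 2: ascent.* Let
$$G=\tfrac12\mathbb E\big[\hat V_t(\Sigma^{1/2}\xi)(\xi\xi^{\mathsf T}-I)\big]+(I-\delta\Sigma)/\beta.\tag{3.3}$$
For a unit vector $v$, consider $\zeta\mapsto\Psi(\Sigma^{1/2}(I+\zeta vv^{\mathsf T})\Sigma^{1/2},t)$. Differentiating the Gaussian density shows that its derivative at $0$ is $v^{\mathsf T}Gv$ and that its second derivative is bounded by $C$ for $|\zeta|\le1/2$.

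Estimate $G$ within $1/(16\beta)$. If the estimate has norm greater than $3/(16\beta)$, use its extreme eigenvector and $\zeta=\pm c/\beta$ to increase $\Psi$ by at least $c/\beta^2$. Otherwise, estimate $\Psi(\Sigma,t\pm b)-\Psi(\Sigma,t)$ within $b^3/4$, and move to $t\pm b$ if the corresponding estimate exceeds $3b^3/4$.

The search stops after $O(\beta^6)$ moves, at a point where
$$\|G\|\le\frac1{4\beta},\qquad\Psi(\Sigma,t\pm b)\le\Psi(\Sigma,t)+b^3.\tag{3.4}$$
Every scalar being estimated is the mean of a variable with bounded variance, and $d\le\beta$. Medians of sample means therefore make all estimates correct with probability $1-p/2$ within the stated budget.

Put $X=\Sigma^{1/2}\xi$. Test the five pairs that define $V_t(X)$, $V_t(X\pm be/2)$ and $V_{t\pm b}(X)$. If they pass, return a unit eigenvector $\hat e$ for the largest eigenvalue of $\Sigma^{-1}$.

*Step 3: $\lambda_{\max}(\Sigma^{-1})\ge c\beta$.* We may assume $\Sigma^{-1}\preceq\beta I$. The definition of $V_t$ gives
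$$V_{t+b}(x)+V_{t-b}(x)=V_t(x+be/2)+V_t(x-be/2).$$
Let $\bar V(x)=\mathbb E\hat V_t(x+X)$. This identity, the tests and (3.4) imply
$$\bar V(be/2)+\bar V(-be/2)-2\bar V(0)\le\omega(t+b)+\omega(t-b)-2\omega(t)+O(b^3)\le-cb^2.$$
The fourth derivative of $\bar V$ along $e$ is $O(\|e\|_{\Sigma^{-1}}^4)=O(\beta^2)$, and $b^2\beta^2=\beta^{-2}$. Taylor's formula therefore gives $e^{\mathsf T}\nabla^2\bar V(0)e\le-c$.

The expectation in (3.3) equals $\Sigma^{1/2}\nabla^2\bar V(0)\Sigma^{1/2}$. So (3.4) also gives $-\nabla^2\bar V(0)\preceq\frac5{2\beta}\Sigma^{-1}$, and the claim follows.

*Step 4: $\Sigma^{-1}\preceq4\delta I+C\beta^{2/(1+\nu)}P$.* Let $z=\Sigma^{1/2}v$ with $\|v\|=1$, and put $\kappa=\|z\|_P^{1+\nu}$. It suffices to show that $\kappa\ge c/\beta$ whenever $\delta\|z\|^2\le1/4$ and $\kappa\le1$. With $\zeta=\langle v,\xi\rangle$, (3.3) and (3.4) then give
$$-\mathbb E[\hat V_t(X)(\zeta^2-1)]\ge1/\beta.\tag{3.5}$$

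Condition on the component of $\xi$ orthogonal to $v$, and let $q$ be the conditional probability that $\hat V_t(X)\ne V_t(X)$. By (3.2), $V_t(X)$ is an affine function of $\zeta$ plus an error of at most $2\kappa|\zeta|^{1+\nu}$. Affine functions are orthogonal to $\zeta^2-1$.

If $q\le1/4$, truncation is inactive somewhere in each of $[1/4,2]$ and $[-2,-1/4]$. This bounds the affine function, so $|V_t(X)|\le C(1+\zeta^2)$ for all $\zeta$. By the Cauchy–Schwarz inequality, the conditional expectation of $\hat V_t(X)(\zeta^2-1)$ has absolute value at most $C(\kappa+\sqrt q)$. If $q>1/4$, the same bound holds because $\hat V_t$ is bounded.

Averaging and using (3.5), we obtain $1/\beta\le C(\kappa+\sqrt\tau)$. As $\sqrt\tau=\beta^{-3}$, this gives $\kappa\ge c/\beta$.

Steps 3 and 4 prove the lemma, since $2/(1+\nu)-1=\theta$. □

### 3.3 Complexity

**Lemma 3.3.** *There are $Q=O((d\log S)^{(1-\nu)/2})$ and a procedure CUT using at most $S^{O(1)}$ queries such that, given a violation for a balanced $B$, CUT returns a valid cut with probability at least $1-1/(20S)$.*

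*Proof.* Set
$$\delta=\min\{\delta_0,1/(108C_0S)\},\qquad a=2(18C_0\beta^\theta)^\alpha,\qquad Q=5a/\nu.$$
Here $\beta=O(d\log S)$ and $\theta\alpha=(1-\nu)/2$, so $Q$ has the stated order.

Lemma 3.1 gives a triple with $\Omega(x,s,t)>a$. By symmetry, arrange that $\|s\|\ge\|t\|$. Apply Lemma 3.2 with $p=1/(120S^2)$, $e=t/\|t\|$ and
$$u(y)=\frac{f(x+t/2+\|t\|y+s)-f(x+t/2+\|t\|y)}{D(x,s,t)}.$$
Since $|D(x,s,t)|\ge a\|t\|^{1+\nu}$, condition (3.2) holds with $P=(2/a)^{1/\alpha}M$.

A steep pair for $u$ gives a triple whose value of $\Omega$ is more than twice the present one, and we repeat with that triple. Because $\Omega\le e^{3S}$, this happens at most $5S$ times. Otherwise we obtain $\hat e$, and $I\preceq6SM$ yields
$$\hat e\hat e^{\mathsf T}\preceq C_0\big(\beta^\theta(2/a)^{1/\alpha}+6S\delta\big)M\preceq M/9.$$
Thus $w=3\hat e$ is a valid cut. The failure probability is at most $6Sp=1/(20S)$. The procedure stops without output if it exhausts its budget. □

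**Theorem 3.1.** *Let $0<\nu<1$ and suppose that **A1** and **A2** hold. With $Q$ and CUT as in Lemma 3.3, Algorithm 2.1 returns an $\epsilon$-solution with probability at least $2/3$. Its number of queries, and hence $\mathcal N(d,K,T)$, is at most*
$$C(d\log S)^{\frac{1-\nu}{2\nu}}\,T+S^C,\qquad S=\lceil d\log K\rceil.$$

*Proof.* The query bound follows from Lemmas 2.1(a) and 3.3. By Lemma 2.1(c), $B$ is balanced until a call of CUT fails. The probability of a failure in the first $2S+1$ calls is at most $(2S+1)/(20S)\le1/8$. If none fails, (2.1) shows that there are at most $2S$ calls, and that at most $S/9$ recorded points have $\|g\|_{M^{-1}}>\epsilon$. The total failure probability is at most $1/8+1/9<1/3$. □

## 4 Lower bounds for solving (1.1) with unknown $M$

We first construct a hard function of few variables whose fine scales are too rough to satisfy (1.2) in the Euclidean metric. We then add variables and modify the function so that it satisfies (1.2) in a random metric. With high probability, no query detects the modification.

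Throughout this section, $\ell$ is a sufficiently large integer, $\ell^{30}\le d$ and $1\le L\le\ell$. We write $X\lesssim Y$ for $X\le\ell^CY$, where $C$ depends only on $\nu$. We use the following elementary fact:
$$\|\nabla\phi\|\le A_1,\quad\|\nabla^2\phi\|\le A_2\quad\Longrightarrow\quad\nabla\phi\text{ has Hölder constant at most }2A_1^{1-\nu}A_2^\nu.\tag{4.1}$$

Fix a smooth function $\Gamma$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. We require that $\Gamma'$ be positive on $(1,2)$, increasing on $[1,3/2]$ and decreasing on $[3/2,2]$. Then
$$\min\{\Gamma,1-\Gamma\}\le\Gamma'.\tag{4.2}$$
Put $\chi=1-\Gamma$.

### 4.1 A long chain in low dimension

Take a complete $\ell$-ary tree with leaves at level $1$ and root at level $L+1$. Number the non-root nodes $1,\dots,N$ in post-order, so that children precede their parent. Then $\ell^L\le N\le2\ell^L$.

Let $m=\ell^{24}$, $k=Lm$ and $R=\ell^6$. Give each non-root node $i$ a unit vector $v_i\in\mathbb R^m$. For a parameter $0<w_0\le1$, put
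$$w_j=(\ell+2)^jw_0,\qquad s_j=\min\{w_j,w_j^{1/(1+\nu)}\}.$$
For $x=(x^1,\dots,x^L)\in\mathbb R^k$ and a node $i$ of level $j$, define
$$u_i(x)=\langle v_i,\rho(x^j/s_j)\rangle,\qquad\rho(\xi)=\frac{R\xi}{\sqrt{R^2+\|\xi\|^2}}.$$

Give the nodes independent bits, the bit of $i$ being $1$ with probability $\Gamma(u_i(x))$. A walk starts at the root. It inspects the children of its current node in order, passes those with bit $1$, and enters the first child with bit $0$. If there is no such child, it stops. It receives the following rewards:

- $w_j$ for each node of level $j$ that it passes;
- $w_{j-1}(u_i+R)/(2R)$ if it stops at a non-root node $i$ of level $j$.

Let $-\Phi(x)$ be the expected total reward. Write $\Phi=\sum_{j=0}^L\Phi_j$, where $\Phi_j$ accounts for passing nodes of level $j$ and stopping at level $j+1$. Finally, set
$$H_j(x)=\ell^{-2}w_j\sqrt{R^2+\|x^j/s_j\|^2},\qquad U=\Phi+\sum_{j=1}^LH_j.$$

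**Lemma 4.1.** *The following properties hold.*

*(a) $\Phi_j\le0$ and $\|\nabla^q\Phi_j\|\lesssim w_j/s_j^q$ for $q=0,1,2,3$.*

*(b) Let $\Phi_j^{[i]}$ be obtained by fixing the bits of $i,\dots,N$ to zero. It depends only on $v_1,\dots,v_i$. If $u_{i'}(x)<1$ for all $i'\ge i$, then $\Phi_j=\Phi_j^{[i]}$ near $x$.*

*(c) Suppose that $|\langle v_i,v_{i'}\rangle|\le\ell^{-11}$ for all $i\ne i'$. Then $\|\nabla U(x)\|\le\ell^{-8}$ implies $u_N(x)>1$.*

*Proof.* (a) The function $\Phi_j$ involves only nodes of level at least $j$. It is a sum over the possible histories of the walk on those levels. Each term is a reward of size at most $(\ell+1)w_j$, multiplied by at most $\ell^2$ factors $\Gamma(u_i)$ or $1-\Gamma(u_i)$.

A derivative of order $q$ affects at most $q$ positions in a history. Fix these positions and replace the factors there by $1$. The sum of the resulting products over all histories is at most $2^q$. There are $O(\ell^{2q})$ choices of positions, and $\|\nabla^qu_i\|=O(s_j^{-q})$ for $1\le q\le3$. This proves (a).

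(b) Stopping at a node $i'>1$ requires passing node $i'-1$. Indeed, $i'-1$ is the last child of $i'$ if $i'$ is not a leaf. If $i'$ is a leaf, $i'-1$ is the left sibling of the lowest node on the path to $i'$ that has a left sibling. Likewise, stopping at the root requires passing $N$. Hence, when the bits of $i,\dots,N$ vanish, the walk stops at a node numbered at most $i$. Both assertions follow.

(c) Regard the $u_i$ as independent variables. For a node $i$ of level $j$, put $c_i=-w_j^{-1}\partial\Phi/\partial u_i$. Let $P_i$ and $p_i$ be the probabilities of inspecting $i$ and of stopping at $i$.

By induction on $j$, the reward received after entering a node of level $j$ is at most $(\ell+1)w_{j-1}=w_j-w_{j-1}$. If the node is passed instead, the reward from that moment on lies in $[w_j,w_{j+1}]$. Therefore
$$c_i\ge\frac1{\ell+2}\Big(P_i\Gamma'(u_i)+\frac{p_i}{2R}\Big).\tag{4.3}$$
Also, $c_i=0$ if $u_i\ge2$. The walk inspects at most $\ell$ nodes on each level, so the sum of the $c_i$ over a level is $O(\ell^2)$, and thus at most $\ell^3$.

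Suppose that $\|\nabla U(x)\|\le\ell^{-8}$. Fix a level $j$, and let $\xi=x^j/s_j$ and $J=\nabla\rho(\xi)$. Since $s_j\le w_j$, the vector
$$g=\frac{\ell^{-2}\xi}{\sqrt{R^2+\|\xi\|^2}}-J\sum_{i\text{ of level }j}c_iv_i$$
has norm at most $\ell^{-8}$. The matrix $J$ is symmetric, and $J\xi=R^2\rho(\xi)/(R^2+\|\xi\|^2)$. If $\|\xi\|\ge R$, then
$$\frac{\langle g,\xi\rangle}{\|\xi\|}\ge\frac{\ell^{-2}}{\sqrt2}-\frac{2\ell^3}R>\ell^{-8},$$
a contradiction. So $\|\xi\|<R$ and $\|J^{-1}\|\le3$. Furthermore,
$$J^{-1}g=\kappa\rho(\xi)-\sum c_iv_i\qquad\text{with }0\le\kappa\le3\ell^{-8}.$$
If $c_i>0$, then $u_i<2$. Taking the inner product with $v_i$ gives
$$c_i\le3\ell^{-8}+6\ell^{-8}+\ell^{-11}\ell^3=10\ell^{-8}.$$
By (4.3), every non-root node now satisfies $P_i\Gamma'(u_i)\le\ell^{-6}$ and $p_i<1/2$.

Round each bit to its more likely value. The resulting deterministic walk makes at most $\ell^2$ inspections. By (4.2), the random walk deviates from it with probability at most $\ell^2\ell^{-6}<1/2$. Hence the deterministic walk stops at the root. It passes $N$, so $u_N>1$. □

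### 4.2 Hiding the metric

Write $z=(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$. Given a linear isometry $W:\mathbb R^k\to\mathbb R^{d-k}$, use the coordinates
$$t=W^{\mathsf T}y,\qquad a=x-t,\qquad b=y-Wt.$$
For $0<\lambda\le1\le K_0$, define $M_0$ by
$$\|z\|_{M_0}^2=\|t\|^2+K_0\|a\|^2+\lambda^{-2}\|b\|^2.$$
Then $I/3\preceq M_0\preceq(1+2K_0+\lambda^{-2})I$. For $g=(g_x,g_y)$,
$$\|g\|_{M_0^{-1}}^2=\|g_x+W^{\mathsf T}g_y\|^2+K_0^{-1}\|g_x\|^2+\lambda^2\|g_y-WW^{\mathsf T}g_y\|^2.\tag{4.4}$$
Let
$$\mathcal V=\{z:\|W^{\mathsf T}y\|\le\mu\|y\|\},\qquad\mu=\ell^{14}/\sqrt d\le1/\ell.$$
For random $W$, this cone will contain all queries with high probability.

**Lemma 4.2.** *Let $\phi$ be smooth on $\mathbb R^k$, let $\phi_q=\sup\|\nabla^q\phi\|$, and let $\varrho\ge\lambda$. Suppose either that $\phi$ is constant, or that $\varrho\le2$ and $\phi_0,\dots,\phi_3,\lambda^{-1}\le d^C$. Put*
$$\Pi_{\phi,\varrho}(x,y)=\chi(\|y\|^2/\varrho^2)\phi(x).$$
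*If $K_0$ is a sufficiently large power of $d$, there is a smooth function $\tilde\Pi_{\phi,\varrho}$ that equals $\Pi_{\phi,\varrho}$ near every point of $\mathcal V$ and is bounded by $O(\phi_0+\phi_1)$. The Hölder constant of its gradient with respect to $M_0$ is at most*
$$O\Big(A(\mu\varrho)^{1-\nu}+\phi_1+\phi_0(\lambda/\varrho)^{1+\nu}\Big)+1,\qquad A=\phi_2+\frac{\phi_1}\varrho+\frac{\phi_0}{\varrho^2}.\tag{4.5}$$
*If $\phi$ is a negative constant, the term $+1$ can be omitted, $\phi\le\tilde\Pi_{\phi,\varrho}\le0$, and $\tilde\Pi_{\phi,\varrho}=\phi$ for $\|y\|\le\varrho$.*

*Proof.* Put $\eta=3\mu\varrho$ and $\chi_b=\chi(\|b\|^2/\varrho^2)$. Define
$$\mathcal R=\chi\Big(\frac{\|b\|^2+\|t\|^2}{\varrho^2}\Big)\phi(a+t)-\chi_b\big(\phi(a)+\langle\nabla\phi(a),t\rangle\big),$$
$$\tilde\Pi=\chi_b\,\phi(a)+\chi_b\,\chi(\|t\|^2)\langle\nabla\phi(a),t\rangle+\chi(\|t\|^2/\eta^2)\,\mathcal R.\tag{4.6}$$
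For nonconstant $\phi$ we have $\eta\le1$. Thus in both cases $\tilde\Pi=\Pi$ when $\|t\|<\eta$, and both functions vanish when $\|b\|>\sqrt2\varrho$. A point of $\mathcal V$ satisfies the first condition if $\|y\|\le2\varrho$ and the second otherwise. The assertions about the values of $\tilde\Pi$ follow directly from (4.6).

Fix $a$ and use the variables $(t,b/\lambda)$. By (4.1), the gradients of the first two terms in (4.6) have Hölder constants $O(\phi_0(\lambda/\varrho)^{1+\nu})$ and $O(\phi_1)$.

For every $b$, the function $\mathcal R$ and its gradient in $t$ vanish at $t=0$. Its Hessian in $t$ is $O(A)$, and each derivative in $b$ contributes a factor $O(1/\varrho)$. Hence
$$\|\nabla_t^q\nabla_b^{q'}\mathcal R\|=O(A\|t\|^{2-q}\varrho^{-q'})\qquad(q+q'\le2).$$
Since $\eta\lambda/\varrho\le1$, the third term in (4.6) has gradient $O(A\eta)$ and Hessian $O(A)$. By (4.1), it contributes $O(A\eta^{1-\nu})$.

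If $\phi$ is constant, nothing depends on $a$ and the proof is complete. Otherwise, all first and second derivatives of $\tilde\Pi$ in $(t,a,b/\lambda)$ are bounded by some power $d^{C'}$. Passing to the variable $\sqrt{K_0}\,a$ multiplies each derivative in $a$ by $K_0^{-1/2}$. The dependence on $a$ therefore adds at most $O(d^{C'}K_0^{-\nu/2})$ to the Hölder constant. This is at most $1$ when $K_0$ is a large power of $d$. □

We now assemble the instances. Call a level $j\in\{0,\dots,L\}$ *fine* if $w_j\le1$ and *coarse* otherwise. In each case below we specify $h$ and a function $f^\circ$ that does not involve $W$. The actual function $f$ is obtained from $f^\circ$ by replacing every $\Pi$ by $\tilde\Pi$.

*Case 1 (composite).* Let $w_0=\lambda=d^{-(1-\nu)/(2\nu)}$, and set
$$f^\circ=\sum_{j\text{ fine}}\Pi_{\Phi_j,2w_j}+\sum_{j\text{ coarse}}\Phi_j,\qquad h=\sum_{j=1}^LH_j+\frac{\|y\|^2}{2\lambda^2}.$$
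The function $h$ is smooth, convex and independent of $W$ and the $v_i$.

*Case 2 ($h=0$).* Let $w_0=d^{-(1-\nu)/(1+\nu)}$, $\lambda=\sqrt{w_0}$ and $\varrho_n=(7/5)^{n/2}\lambda$. Put $H_j^+=\ell^{-2}\sqrt{R^2+\|x^j\|^2}$ for $j\ge1$, and $H_0=H_0^+=0$. Set
$$\phi=\sum_{j\text{ fine}}(\Phi_j+H_j-H_j^+)\le0,$$
$$f^\circ=\Pi_{\phi,2\lambda}+\sum_{j\text{ fine}}H_j^++\sum_{j\text{ coarse}}(\Phi_j+H_j)+\sum_{n\ge0}\Big(\frac{\varrho_n}\lambda+\Pi_{-\varrho_n/\lambda,\varrho_n}\Big).$$
By Lemma 4.2, the last sum is locally finite and nonnegative, both in $f^\circ$ and in $f$.

**Lemma 4.3.** *In both cases, the following hold for every $W$ and all unit vectors $v_i$.*

*(a) $\nabla f$ has Hölder constant $\lesssim1$ with respect to $M_0$, and $F(0)-\inf F\lesssim1+w_L$.*

*(b) $f=f^\circ$ near every point of $\mathcal V$.*

*(c) Write $\nabla(f^\circ+h)(z)=(g_x,g_y)$. Then $g_y$ is a multiple of $y$. If $\|y\|\le2\lambda$, then $g_x=\nabla U(x)$. Otherwise $\|g_y\|\ge c/\lambda$.*

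*Proof.* On a coarse level, (4.1) bounds the Hölder constants of $\nabla\Phi_j$ and $\nabla H_j$ by $\lesssim w_j/s_j^{1+\nu}=1$. The same bound holds for each $\nabla H_j^+$. These bounds transfer to $M_0$, since $M_0\succeq I/3$.

In Case 1, a fine level has $\phi_q\lesssim w_j^{1-q}$ and $A\lesssim1/w_j$. So (4.5) is
$$\lesssim1+w_j^{-\nu}d^{-(1-\nu)/2}\le2.$$

In Case 2, we have $\phi_0,\phi_1\lesssim1$, $\phi_2\lesssim1/w_0$ and $\phi_3\lesssim1/w_0^2$. Thus $A\lesssim\lambda^{-2}$ for the first term, and (4.5) is
$$\lesssim1+\lambda^{-1-\nu}d^{-(1-\nu)/2}=2.$$
For the $n$th term of the last sum, $A=1/(\lambda\varrho_n)$. Its Hölder constant is $\lesssim(\lambda/\varrho_n)^\nu$, which is summable.

The gap bound follows from the bounds on $\Phi_j$ and $\tilde\Pi$, since the remaining terms are nonnegative and are $\lesssim1+w_L$ at the origin. This proves (a). Part (b) follows from Lemma 4.2.

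For (c), note that $\chi'\le0$ and that every function multiplying $\chi$ is nonpositive. So each term contributes a nonnegative multiple of $y$ to $g_y$. If $\|y\|\le2\lambda$, the terms depending on $x$ add up to $U(x)$. If $\|y\|>2\lambda$, the lower bound comes from $h$ in Case 1. In Case 2 it comes from the term $(\varrho_n/\lambda)\Gamma(\|y\|^2/\varrho_n^2)$ for which $\|y\|^2/\varrho_n^2\in[5/4,7/4]$. □

### 4.3 Complexity

**Theorem 4.1.** *Let $0<\nu<1$ and $\gamma>0$. There are $C=C(\nu)$, $c=c(\nu,\gamma)>0$ and $d_0=d_0(\nu,\gamma)$ such that, whenever $d\ge d_0$, $K\ge d^C$ and $d\le T\le\exp(d^c)$,*
$$\mathcal N(d,K,T)\ge d^{\frac{1-\nu}{2\nu}-\gamma}\,T,\qquad\mathcal N_0(d,K,T)\ge d^{\frac{1-\nu}{1+\nu}-\gamma}\,T.$$
*Both bounds remain true if $f$ is infinitely differentiable and each query returns all its derivatives.*

*Proof.* Choose the $v_i$ and $W$ independently and uniformly. Consider an algorithm making $N-1$ queries, and fix its random choices.

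Run it in a simulation in which the $i$th query is answered using $f^\circ$ with each $\Phi_j$ replaced by $\Phi_j^{[i]}$. Let $z_i=(x_i,y_i)$ be the $i$th query, and let $z_N$ be the output. By Lemma 4.1(b), $z_i$ depends only on $v_1,\dots,v_{i-1}$. In particular, it is independent of $W$.

For a uniform unit vector $v\in\mathbb R^n$ and a fixed unit vector $e$, we have $\mathbb P(\langle v,e\rangle\ge s)\le\exp(-ns^2/2)$ and $\mathbb E\langle v,e\rangle^2=1/n$. These facts give the following estimates.

1. $u_{i'}(x_i)<1$ for all $i'\ge i$, except with probability $N^2\exp(-\ell^{12}/2)$.
2. All $z_i$ lie in $\mathcal V$, except with probability $2Nk\exp(-\ell^3/4)$. Here we apply the tail bound to each column of $W$ with $s=\mu/\sqrt k$.
3. $|\langle v_i,v_{i'}\rangle|\le\ell^{-11}$ for all $i\ne i'$, except with probability $2N^2\exp(-\ell^2/2)$.
4. $|\langle\nabla U(x_N),W^{\mathsf T}y_N\rangle|\le\frac12\|\nabla U(x_N)\|\|W^{\mathsf T}y_N\|$, except with probability $4/k$. Indeed, given the $v_i$, the law of $W^{\mathsf T}y_N$ is rotation invariant.

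Since $N\le2\ell^\ell$, all four events hold with probability $1-o(1)$ as $\ell\to\infty$. On the first two, Lemmas 4.1(b) and 4.3(b) show by induction that the real run coincides with the simulation. The functions agree near each query, so this is true for derivatives of every order.

Suppose that all four events hold, and let $g=\nabla F(z_N)$. If $\|y_N\|>2\lambda$, the last term of (4.4) is bounded below by a positive constant, by Lemma 4.3(c) and event 2. Otherwise $g_x=\nabla U(x_N)$, and this vector has norm greater than $\ell^{-8}$ by Lemma 4.1(c). As $g_y$ is a multiple of $y_N$, event 4 gives $\|g_x+W^{\mathsf T}g_y\|\ge\frac{\sqrt3}2\|g_x\|$. In either case,
$$\|\nabla F(z_N)\|_{M_0^{-1}}>\ell^{-8}/2.$$
Averaging over the algorithm's random choices, we find a fixed instance on which this inequality holds with probability $1-o(1)$.

It remains to normalize and to choose $\ell$ and $L$. Let $H=\ell^C$ bound the Hölder constant in Lemma 4.3(a). Replace $F(z)$ by $F(\sqrt3z)/H$, and set $M=3M_0$ and $\epsilon=\ell^{-8}/(2H)$. Then **A1** holds with $K$ a power of $d$ depending only on $\nu$. The gap divided by $\epsilon^{1+1/\nu}$ is at most $\ell^{C_1}(1+w_L)$, where $C_1$ depends only on $\nu$.

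Take $\ell=\lceil d^c\rceil$, with $c$ so small that $\ell^{C_1+30}\le d^{\min\{1,\gamma\}}$ for large $d$. Let $L$ be the largest integer with $2\ell^{C_1}w_L\le T$. The conditions $d\le T\le\exp(d^c)$ ensure that $1\le L\le\ell$ and $\ell^{C_1}(1+w_L)\le T$. Since $(1+2/\ell)^L\le e^2$,
$$N\ge\ell^L\ge e^{-2}\frac{w_L}{w_0}\ge\frac{T}{\ell^{C_1+2}w_0}\ge\frac{d^{-\gamma}T}{w_0}.$$
The two choices of $w_0$ give the two bounds. □

**Corollary 4.2.** *For each $\nu\in(0,1)$ there is $q_0$ such that, for all fixed $p,q\ge q_0$ and with $T=d^q$,*
$$\mathcal N(d,d^p,T)=d^{\frac{1-\nu}{2\nu}+o(1)}\,T\qquad(d\to\infty).$$
*In particular, no algorithm has complexity $O(d^aT)+\mathrm{poly}(d,\log K)$ with $a<(1-\nu)/(2\nu)$. For $h=0$, none has this complexity with $a<(1-\nu)/(1+\nu)$.*

*Proof.* Apply Theorems 3.1 and 4.1, taking $q$ larger than the degree of the additive polynomial and $\gamma$ arbitrarily small. □

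**Remark 4.1.** Wang and Zhang [12] measure stationarity by the $M^{-1}$-norm of a proximal gradient mapping. When the matrix in that mapping is a multiple of $M$, monotonicity of $\partial h$ bounds this norm by $\|g\|_{M^{-1}}$ for every $g\in\partial F(x)$. For $h=0$ the two measures coincide. Thus Theorem 3.1 and the bound on $\mathcal N_0$ apply to that measure as well. The sharp bound on $\mathcal N$ is proved for Definition 2.1 only.

**Remark 4.2.** Some upper limit on $T$ is necessary in the bound on $\mathcal N_0$. Rounding the entries of $3M/2$ to multiples of $1/d$ gives a matrix between $M$ and $2M$, and there are $(dK)^{O(d^2)}$ candidates for it. While some candidate $B$ has $\|\nabla f(x)\|_{B^{-1}}>\epsilon/\sqrt2$, try a steepest descent step of $B$-length $c\epsilon^{1/\nu}$. Accept the step if it gives the decrease that (1.2) would guarantee for $B$, and discard $B$ otherwise. This finds an $\epsilon$-solution with $O(T)+(dK)^{O(d^2)}$ queries.

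## 5 Summary

For a fixed Hölder exponent $\nu\in(0,1)$, a variable metric method can find $\epsilon$-solutions of (1.1) without knowing the smoothness matrix, with only polylogarithmic dependence on its conditioning. Compared with the bound for a known matrix, the leading term grows by the factor $d^{(1-\nu)/(2\nu)}$, up to logarithms. If the additive cost is to be polynomial in $d$ and $\log K$, no algorithm improves this exponent, even with derivatives of all orders.

For $h=0$ we have only shown that the optimal exponent lies between $(1-\nu)/(1+\nu)$ and $(1-\nu)/(2\nu)$. The additive polynomial in our upper bound has high degree, which we have not optimized. We have counted evaluations of $f$ as a whole, so the best dependence on the number of components of a finite sum is not addressed.
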